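# When Does an Exact Penalty Exist in Bayesian Optimization? A Smoothness Threshold and a Tail Law under Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact penalty Bayesian optimization (EPBO) models the objective and constraints as Gaussian processes, and needs its penalty weight $\rho$ to exceed a threshold $\bar\rho$. Under that model $\bar\rho$ is a random variable. We ask when it is finite and how large it is. Consider Matérn priors of smoothness $\nu_f$ for the objective and $\nu_c\ne1$ for the constraints, with at least one equality. We prove that, given feasibility, $\bar\rho$ is almost surely finite if $\nu_f>\min\{\nu_c,1\}$ and almost surely infinite otherwise. Thus no weight is exact under the Matérn-1/2 prior, and rough constraints can restore exactness where smooth ones cannot. When $\nu_f,\nu_c>1$, we show that the linear independence constraint qualification holds at every local minimizer. This removes the dimension-dependent smoothness required by Sard-type theorems. For smooth priors, a weight $\rho$ fails with probability of exact order $1/\rho$, although Lagrange multipliers exceed $\rho$ only with probability $O(1/\rho^2)$. These results determine when EPBO converges to infeasible points.

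*Keywords:* Bayesian optimization; Gaussian processes; Exact penalty functions; Constraint qualifications.

## 1. INTRODUCTION

Design problems built on simulations or experiments often have constraints that are as costly to evaluate as the objective. Some are equalities, such as a balance that must close or a specification that must be met. Constrained Bayesian optimization (BO) places a Gaussian process (GP) prior on each unknown function and uses the posteriors to choose experiments.

The EPBO method of Lu and Paulson (2022) handles equalities and inequalities by minimizing a lower confidence bound on the $\ell_1$ penalty function. Its convergence theorem assumes a constraint qualification at the solutions, which yields a finite threshold $\bar\rho$ (Di Pillo and Grippo, 1989). It also assumes that the chosen weight is at least $\bar\rho$. Later work gives a sufficient condition on the weight in terms of confidence bounds (Lu and Paulson, 2023), or avoids the weight (Xu et al., 2023). Once the functions are drawn from a prior, however, both assumptions are events with definite probabilities. To our knowledge, these probabilities have not been determined.

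Two groups of results bear on the question. The first concerns the *value function*. Exactness is equivalent to calmness, which holds for a dense set of right-hand sides (Burke, 1991), and for almost every right-hand side if all constraints are inequalities (Clarke, 1976). The latter statement rests on monotonicity, which equalities lack.

The second group concerns the *feasible set*. For $p$ equalities in $d$ variables, Sard's theorem gives a generic constraint qualification for $C^{d-p+1}$ data (Spingarn and Rockafellar, 1979; Bolte et al., 2018). For random maps, Bagnara et al. (2026) lower the requirement to $C^{1,a}$ with $a>(d-p)/(d-p+2)$. This still excludes the Matérn-3/2 prior once $d-p\ge2$. For $C^1$ fields, Armentano et al. (2023) show that the singular feasible points have zero $(d-p)$-dimensional measure. That settles $p=d$, but otherwise leaves open whether the minimizer is singular. None of these results applies to nondifferentiable sample paths.

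In this paper, we decide whether $\bar\rho$ is finite for every pair of Matérn smoothness parameters, apart from constraint smoothness exactly one. In the differentiable range, we prove that minimizers are never singular, in any dimension. We then bound the tail of $\bar\rho$ and draw the consequences for EPBO. The main tool is a local modification of the sample paths, carried out at many scales. It is modeled on the finite-energy arguments of percolation theory (Burton and Keane, 1989).

*Notation:* We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $a^+=\max\{a,0\}$. The singular values of a matrix $J$ are $\|J\|=s_1(J)\ge s_2(J)\ge\cdots$. Positive constants $c,C$ may change between lines. "Almost surely" is abbreviated a.s.

## 2. PROBLEM FORMULATION

We consider
$$\min_{x\in\Omega}\{f(x)\ \text{ s.t. }\ h(x)=0,\ g(x)\le0\},\tag{1}$$
with $p$ equalities and $m$ inequalities. Let $F=(f,h,g)$ denote the data, $\mathcal X$ the feasible set, and $f^\star$ the optimal value. The violation and the penalty function are
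$$V(x)=\sum_{i=1}^p|h_i(x)|+\sum_{i=1}^m g_i^+(x),\qquad P(x;\rho)=f(x)+\rho V(x).$$
When $\mathcal X\neq\emptyset$, the least exact weight is (see, e.g., Dolgopolik, 2016)
$$\bar\rho=\sup_{x\in\Omega\setminus\mathcal X}\frac{(f^\star-f(x))^+}{V(x)}\in[0,\infty],\tag{2}$$
with $\sup\emptyset=0$. For $\rho>\bar\rho$, the minimizers of $P(\cdot;\rho)$ are the global solutions of (1). For $\rho<\bar\rho$, they are all infeasible.

**Assumption 1.** $\Omega=[0,1]^d$, $p\le d$, and $p+m\ge1$.

**Assumption 2.** The components $v$ of $F$ are independent stationary GPs on $\mathbb R^d$ with constant means. Their spectral densities satisfy
$$c(1+|\omega|^2)^{-\nu_v-d/2}\le S_v(\omega)\le C(1+|\omega|^2)^{-\nu_v-d/2},$$
where $\nu_v=\nu_f>0$ for the objective and $\nu_v=\nu_c>0$ for each constraint.

This covers Matérn kernels with arbitrary variances and length scales. A continuous domain is needed, since a GP equality constraint has a.s. no solution in a fixed finite set. We use three standard facts (see Bogachev, 1998, for Gaussian measures).

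(G1) The paths of $v$ are locally of Hölder class $C^a$ for every $a<\nu_v$.

(G2) The restriction of $F$ to a face of $\Omega$ satisfies Assumption 2 in the dimension of that face. This follows by integrating out the other frequencies.

(G3) The Cameron–Martin space $\mathcal H$ of $F$ has squared norm $\sum_v\int|\hat\varphi_v|^2/S_v$, where $\varphi_v(x)=\int e^{i\omega\cdot x}\hat\varphi_v(\omega)\,d\omega$. It contains all smooth compactly supported maps, so the law of $F$ has full support in the uniform norm on $\Omega$. Each $\varphi\in\mathcal H$ has an associated centered Gaussian variable $\xi_\varphi$, with $\mathbb E\{\xi_\varphi\xi_\psi\}=\langle\varphi,\psi\rangle_{\mathcal H}$ and $\mathbb E\{\xi_\varphi F(x)\}=\varphi(x)$. For every Borel set $E$ of data, the Cameron–Martin formula gives
$$\mathbb P\{F+\varphi\in E,\ |\xi_\varphi|\le K\}\le e^{K+\|\varphi\|_{\mathcal H}^2/2}\,\mathbb P\{F\in E\}.\tag{3}$$

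We also use the Poincaré–Miranda theorem: a continuous map from an $n$-dimensional box to $\mathbb R^n$ has a zero if, for each $i$, its $i$th component has opposite signs on the $i$th pair of faces.

## 3. EXISTENCE OF AN EXACT PENALTY WEIGHT

### 3.1 The smoothness threshold

**Theorem 1.** *Let Assumptions 1–2 hold, with $p\ge1$ and $\nu_c\ne1$. Then, a.s. on the event $\mathcal X\ne\emptyset$,*
$$\bar\rho<\infty\quad\Longleftrightarrow\quad\nu_f>\min\{\nu_c,1\}.$$

**Proof:** See Appendix A.3. ■

For example, a Matérn-1/2 objective admits no exact weight if $\nu_c$ is $1/2$, $3/2$ or $5/2$, but admits one if $\nu_c=1/4$.

Both directions come from one idea. A bump of width $r$ and height $r^{\nu_v}$ has bounded norm in $\mathcal H$, so adding it changes probabilities by roughly a constant factor. Starting from the event we wish to exclude, we add a bump that produces a problem from which the width and location of the bump can be read off. The outcomes for different widths are then nearly disjoint. Since there are infinitely many widths, the original event must be null.

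**Remark 1.** For $d=p=1$ and $m=0$, exactness means that the planar curve $(f,h)$ avoids an open cone with vertex at its point $(f^\star,0)$. For planar Brownian motion and a fixed cone, such cone points have dimension less than one (Evans, 1985). This suggests the negative answer in that special case.

**Remark 2.** For $\nu_c<1$, the proof shows that $f+\rho V^\theta$ is a.s. exact for large $\rho$ whenever $0<\theta<\min\{\nu_f,1\}/\nu_c$. Under the Matérn-1/2 prior, every power $\theta<1$ therefore works, while $\theta=1$ does not.

### 3.2 Constraint qualification at minimizers

For a nonempty set $A$ of constraints, let $c_A$ be the vector that stacks them. For a face $\Phi$ of $\Omega$, possibly $\Omega$ itself, let $D_\Phi$ denote the Jacobian along $\Phi$. When $\nu_c>1$, define
$$Y_{\Phi,A}(x,u)=\big(c_A(x),\ u^\top D_\Phi c_A(x)\big),\qquad x\in\Phi,\ |u|=1.\tag{4}$$
This field has one more component than its domain has dimensions. Its covariance is positive definite, because the value and gradient of a stationary GP at a point are uncorrelated.

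Suppose a feasible $x$ lies in the relative interior of $\Phi$ and has active set $A$. The linear independence constraint qualification (LICQ), with the box constraints included, holds at $x$ exactly when $Y_{\Phi,A}(x,\cdot)$ has no zero.

**Theorem 2.** *Let Assumptions 1–2 hold, with $\nu_f,\nu_c>1$. Then a.s. LICQ holds at every local minimizer of (1).*

**Proof:** See Appendix A.2. ■

The range cannot be enlarged, since Matérn paths are continuously differentiable only for smoothness above one. LICQ implies the Mangasarian–Fromovitz condition. Hence the qualification assumed by Lu and Paulson (2022) holds with probability one whenever these priors have $C^1$ paths.

## 4. TAIL BOUNDS FOR THE EXACT PENALTY WEIGHT

Let $\delta(\rho)=\mathbb P\{\mathcal X\ne\emptyset,\ \bar\rho>\rho\}$ be the probability that the weight $\rho$ is too small. Part (ii) below is a quantitative form of the argument of Clarke (1976). Part (iii) follows the approach of Demmel (1988), which relates large condition numbers to nearby ill-posed problems.

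**Theorem 3.** *Under Assumptions 1–2, the following hold for all $\rho\ge1$.*

*(i) $\delta(\rho)\ge c/\rho$. In particular, $\mathbb E\{\bar\rho\mid\mathcal X\ne\emptyset\}=\infty$.*

*(ii) If $p=0$, then for any smoothness*
$$\delta(\rho)\le\frac{\kappa\,\mathbb E\{\max_\Omega f-\min_\Omega f\}}{\sqrt{2\pi}\,\rho}.$$
*Here $\kappa$ is the least norm of a $\varphi\in\mathcal H$ that equals $(0,1,\dots,1)$ on $\Omega$.*

*(iii) If $\nu_f>1$ and $\nu_c>2$, then $\delta(\rho)\le C/\rho$. Moreover, the probability that some Karush–Kuhn–Tucker (KKT) point has a multiplier vector for $(h,g)$ of norm above $\rho$ is at most $C/\rho^2$.*

**Proof:** (i) Let $c_1=h_1$ if $p\ge1$, and $c_1=g_1$ otherwise. Define reference data as follows. The objective is $10x_1$. The function $c_1$ is piecewise linear in $x_1$, with values $2,5,5,-1$ at $0,\frac14,\frac12,1$. The other equalities are $h_i=x_i-\frac12$, and the other inequalities are $g_i=-1$. Let $U$ be the uniform neighborhood of radius $\frac14$ of these data. It has positive probability by (G3).

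For $F\in U$, minimize $c_1$ over the points with $x_1\le\frac12$ that satisfy the other constraints. By Poincaré–Miranda there is such a point with $x_1=0$. So the minimum $\tau$ lies in $[\frac74,\frac94]$ and is attained at a point $z$ with $z_1\le\frac14$.

Replace $c_1$ by $c_1-t$, where $\tau-1/\rho<t<\tau$. No point with $x_1\le\frac12$ is then feasible, while Poincaré–Miranda gives a feasible point with $x_1>\frac12$. Thus $f^\star-f(z)\ge2$ and $V(z)<1/\rho$, so the shifted problem has $\bar\rho>\rho$.

Take $\psi\in\mathcal H$ that equals one in the $c_1$ component on $\Omega$ and vanishes in the other components. Applying (3) to $-t\psi$ and integrating over $t\in[0,3]$ gives
$$\rho^{-1}\,\mathbb P\{F\in U,\ |\xi_\psi|\le K\}\le3e^{3K+9\|\psi\|_{\mathcal H}^2/2}\,\delta(\rho).$$
The probability on the left is positive for large $K$.

(ii) Let $\varphi$ attain $\kappa$ and put $\zeta=-\xi_\varphi/\kappa^2$. Then $F'=F+\zeta\varphi$ is independent of $\zeta$, and the density of $\zeta$ is at most $\kappa/\sqrt{2\pi}$. On $\Omega$ we have $f=f'$ and $g_i=g_i'-\zeta$.

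Condition on $F'$ and let $G=\max_ig_i'$. For $b\ge\min G$, the function $w(b)=\min\{f:G\le b\}$ is nonincreasing and right-continuous. Since $V(x)\ge G(x)-\zeta$ and $f(x)\ge w(G(x))$,
$$\bar\rho\le\sup_{b>\zeta}\frac{w(\zeta)-w(b)}{b-\zeta}.$$
This is the one-sided maximal function of the measure $-dw$, evaluated at $\zeta$. By F. Riesz's rising sun inequality, it exceeds $\rho$ on a set of length at most $(\max f-\min f)/\rho$. Multiplying by the density bound and averaging proves (ii).

(iii) Condition on $f$ and let $L_f=\max_\Omega|\nabla f|$. If $\bar\rho>\rho$, a minimizer $x$ of $P(\cdot;\rho)$ has $P(x;\rho)<f^\star$. Hence $0<V(x)\le\sqrt dL_f/\rho$.

Let $\Phi$ contain $x$ in its relative interior. Let $A$ consist of the equalities and of the inequalities with $g_i(x)\ge0$. Stationarity gives $D_\Phi f(x)+\rho u^\top D_\Phi c_A(x)=0$, where $|u_i|=1$ for each violated constraint. Thus $|u|\ge1$ and
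$$|Y_{\Phi,A}(x,u/|u|)|\le(\sqrt d+1)L_f/\rho.$$
The fields (4) are Lipschitz and independent of $f$. Lemma 1 of Appendix A, summed over $(\Phi,A)$, gives $\delta(\rho)\le C\,\mathbb E\{L_f\}/\rho$.

Now suppose a KKT point $x$ has a multiplier $\lambda$ with $|\lambda|>\rho$. Put $u=\lambda/|\lambda|$ and $\epsilon=L_f/\rho$; we may assume $\epsilon\le1$. Then $c_A(x)=0$ and $|Y_{\Phi,A}(x,u)|\le\epsilon$. With $\Lambda$ and $n$ as in Lemma 1, we have $|Y_{\Phi,A}|\le2\epsilon$ at all $(x',u')$ within distance $\epsilon/\Lambda$ of $(x,u)$. Integrating $u^\top D_\Phi c_A$ along the segment from $x$ to $x'$ gives, at these points,
$$|u'\cdot c_A(x')|\le|u\cdot c_A(x')|+|u'-u|\,|c_A(x')|\le4\epsilon^2.$$
So $Y_{\Phi,A}(x',u')$ lies in a set of volume at most $C\epsilon^{n+2}$ that depends only on $u'$ and $\epsilon$. This happens on a set of $(x',u')$ of measure at least $c(\epsilon/\Lambda)^n$. Integrating (A.1) over $(x',u')$ bounds the probability by $C\epsilon^2$. Averaging over $f$ completes the proof. ■

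**Remark 3.** In the setting of (iii), given $\bar\rho>\rho$, the probability that any multiplier exceeds $\rho^{3/4}$ is $O(\rho^{-1/2})$. So when the threshold is large, even the exact multipliers at all KKT points typically underestimate it severely.

## 5. CONSEQUENCES FOR EPBO

Suppose each query returns all components of $F$, with independent Gaussian noise of variance $\sigma^2>0$. Let $\mu_v$ and $\sigma_v$ be the posterior mean and standard deviation before query $t$. EPBO chooses $x_t\in\Omega$ to minimize
$$\alpha_{t-1}=\mu_f-\beta_t^{1/2}\sigma_f+\rho_t\Big[\sum_i\big(|\mu_{h_i}|-\beta_t^{1/2}\sigma_{h_i}\big)^++\sum_i\big(\mu_{g_i}-\beta_t^{1/2}\sigma_{g_i}\big)^+\Big].$$
With a constant weight $\rho$, it recommends the queried point with the least value of $P(\cdot;\rho)$. The next result is a routine continuous-domain version of the arguments of Srinivas et al. (2012) and Lu and Paulson (2022).

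**Proposition 1.** *Let Assumptions 1–2 hold, let $\beta_t=6\log(t+1)$, and let $0\le\rho_t=O(\log t)$ be deterministic. Then a.s.*
$$\frac1T\sum_{t=1}^T\Big[P(x_t;\rho_t)-\min_\Omega P(\cdot;\rho_t)\Big]\to0.$$

**Proof:** Fix $0<a<\min\{\nu_f,\nu_c,1\}$. At time $t$, take a grid with at most $t$ points and mesh $O(t^{-1/d})$. At $x_t$ and at each grid point, the bound $|v-\mu_v|\le\beta_t^{1/2}\sigma_v$ fails with probability at most $(t+1)^{-3}$. By Borel–Cantelli, all these bounds hold for large $t$.

Comparing $\alpha_{t-1}$ at $x_t$ and at the grid point nearest a minimizer of $P$, the $t$th summand is at most
$$(1+\rho_t)\Big(2\beta_t^{1/2}\sum_v\sigma_v(x_t)+O(t^{-a/d})\Big).$$
Divide $\Omega$ into cells of side about $T^{-1/(2d)}$. If $n\ge1$ earlier queries share a cell with $x_t$, averaging their observations shows $\sigma_v^2(x_t)\le CT^{-a/d}+\sigma^2/n$. Hence $\sum_{t\le T}\sigma_v^2(x_t)\le C(T^{1-a/d}+\sqrt T\log T)$. The Cauchy–Schwarz inequality finishes the proof. ■

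**Corollary 1.** *Use these $\beta_t$ and a constant weight $\rho$. The following hold a.s. on $\mathcal X\ne\emptyset$. If $\rho>\bar\rho$, every limit point of the recommendations solves (1). If $\rho<\bar\rho$, every limit point is infeasible, and $\sum_{t\le T}V(x_t)$ grows linearly in $T$.*

**Proof:** By Proposition 1, the limit points minimize $P(\cdot;\rho)$, and the fraction of queries outside any neighborhood of the minimizers tends to zero. If $\rho<\bar\rho$, then $V$ is bounded away from zero on such a neighborhood. ■

For a common smoothness $\nu$, the probability that EPBO fails on a feasible problem is therefore as follows.

| Prior | Inequalities only | At least one equality |
|---|---|---|
| $\nu=1/2$ | $\Theta(1/\rho)$ | $1$ for every $\rho$ |
| $\nu=3/2$ | $\Theta(1/\rho)$ | tends to $0$, at least $c/\rho$ |
| $\nu\ge5/2$ | $\Theta(1/\rho)$ | $\Theta(1/\rho)$ |

A failure probability of $\epsilon$ thus requires a fixed weight of order at least $1/\epsilon$. The growing weight $\rho_t=\log t$ avoids the issue. On every feasible problem outside a null set, Proposition 1 then gives $\limsup T^{-1}\sum_{t\le T} f(x_t)\le f^\star$ and $T^{-1}\sum_{t\le T} V(x_t)\to0$.

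## 6. CONCLUSIONS AND FUTURE WORK

Under Matérn priors, inequality constraints a.s. admit an exact penalty weight. With an equality present and $\nu_c\neq1$, one exists precisely when $\nu_f>\min\{\nu_c,1\}$. The least such weight always has infinite mean.

Three questions remain open for problems with equalities: the borderline $\nu_c=1$, the order of $\delta(\rho)$ in the exact regimes not covered by Theorem 3(iii), and constraints whose smoothness parameters differ from one another.

## Appendix A. PROOFS OF THEOREMS 1 AND 2

### A.1 Preliminary lemmas

The first lemma is a quantitative Bulinskaya lemma of a familiar kind (cf. Nazarov and Sodin, 2016).

**Lemma 1.** *Let $\mathcal M$ be a cube, or the product of a cube and a sphere, of dimension $n$. Let $Y:\mathcal M\to\mathbb R^{n+1}$ be a Gaussian field with $a$-Hölder paths, $0<a\le1$, such that each $Y(t)$ has positive definite covariance. Let $\Lambda$ be one plus its Hölder constant. For all $t$ and all Borel sets $Z\subset B(0,2)$,*
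$$\mathbb E\{\Lambda^{n/a}\,\mathbf 1_{Y(t)\in Z}\}\le C\operatorname{vol}(Z).\tag{A.1}$$
*Also, $\mathbb P\{\min|Y|\le\epsilon\}\le C\epsilon^{n+1-n/a}$ for $0<\epsilon\le1$. In particular, $Y$ has a.s. no zero if its paths are $a$-Hölder for all $a<1$.*

**Proof:** By Fernique's theorem, $\Lambda$ has all moments. Regress the field on $Y(t)$. By Cauchy–Schwarz, the regression coefficients have Hölder constants bounded uniformly in $t$. The residual is independent of $Y(t)$. Hence $\mathbb E\{\Lambda^{n/a}\mid Y(t)=z\}$ is uniformly bounded for $|z|\le2$. The density of $Y(t)$ is also uniformly bounded, which gives (A.1).

If $\min|Y|\le\epsilon$, then $|Y|\le2\epsilon$ on a set of measure at least $c(\epsilon/\Lambda)^{n/a}$. Integrating (A.1) over $t$ with $Z=B(0,2\epsilon)$ proves the rest. ■

Fix a smooth function $0\le\chi\le1$ that equals one on $B(0,2)$ and vanishes outside $B(0,3)$. Let $\mathcal G_j=(100d^2)^{-1}2^{-j}\mathbb Z^d$. A *profile* is a polynomial map $Q=(Q_f,Q_h,Q_g)$ on $\mathbb R^d$ with rational coefficients. For $j\ge1$ and $y\in\mathcal G_j$, it defines a bump $\varphi_{j,y}$ whose $v$-component is
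$$2^{-j\nu_v}(\chi Q_v)\big(2^j(x-y)\big).$$
Write $\xi_{j,y}=\xi_{\varphi_{j,y}}$.

The Fourier transform of this component has modulus $2^{-j(\nu_v+d)}|\widehat{\chi Q_v}(2^{-j}\omega)|$. For $i\le j$, bound the level-$j$ transform by its supremum and substitute $\omega=2^i\omega'$ in the inner product. This gives
$$|\langle\varphi_{i,y},\varphi_{j,y'}\rangle_{\mathcal H}|\le C\sum_v2^{-(j-i)(\nu_v+d)}\le C2^{-(j-i)}.\tag{A.2}$$

Below, $B_j(x)=B(x,R2^{-j})$ for a positive integer $R$. The next lemma says that at every point, most scales have fluctuations of the typical size.

**Lemma 2.** *Fix $R$ and a profile. Let $v$ be a stationary GP with spectral density at most $C(1+|\omega|^2)^{-a-d/2}$, where $a>0$. Let $q_j(x)$ be either of*
$$2^{ja}\inf_{\deg\pi\le\lfloor a\rfloor}\ \sup_{B_j(x)}|v-\pi|,\qquad\max_{y\in\mathcal G_j\cap B_j(x)}|\xi_{j,y}|,$$
*where $\pi$ ranges over polynomials. Then a.s., for all large $N$, all $x\in\Omega$ and all $K>0$,*
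$$\#\{j\le N:q_j(x)>K\}\le CN/K^2.$$

**Proof:** For fixed $x$, each $q_j(x)$ is a measurable seminorm of the centered field. Write $q_j[\varphi]$ for its value at an element $\varphi$ of the field's Cameron–Martin space. We claim that
$$\mathbb E\{q_j(x)^2\}\le C,\qquad\sum_jq_j[\varphi]^2\le C\|\varphi\|^2.\tag{A.3}$$

For the second choice of $q_j$, each level has boundedly many centers $y$. By (A.2), the Gram matrix of all the bumps involved has bounded absolute row sums, which gives (A.3).

For the first choice, split the spectrum into $A_0=\{|\omega|\le1\}$ and $A_l=\{2^{l-1}<|\omega|\le2^l\}$, $l\ge1$. Let $v_l$ be the corresponding parts of the centered field. By Dudley's entropy bound, the supremum over $B_j(x)$ of a $k$th-order derivative of $v_l$ has $L^2$ norm at most
$$C2^{l(k-a)}\sqrt{1+(l-j)^+}.$$
Approximate $v_l$ by its Taylor polynomial of degree $\lfloor a\rfloor$ if $l\le j$, and by zero otherwise. With $b=\min\{a,\lfloor a\rfloor+1-a\}>0$, we obtain
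$$\|q_j(x)\|_{L^2}\le C\sum_l2^{-b|j-l|}\sqrt{1+|j-l|}\le C.$$

Similarly, Cauchy–Schwarz gives $\int_{A_l}|\hat\varphi|\le C2^{-la}z_l$, with $\sum_lz_l^2\le\|\varphi\|^2$. The same approximation yields $q_j[\varphi]\le C\sum_l2^{-b|j-l|}z_l$. Young's convolution inequality completes the proof of (A.3).

By (A.3), the seminorm $(\sum_{j\le N}q_j(x)^2)^{1/2}$ has mean at most $C\sqrt N$ and is bounded by $C$ on the Cameron–Martin unit ball. By Gaussian concentration, it exceeds $C'\sqrt N$ with probability at most $4^{-dN}$, for a suitable $C'$. Apply this, with $R+1$ in place of $R$, on a $2^{-N}$-net of $\Omega$ with $O(2^{dN})$ points. Borel–Cantelli gives $\sup_x\sum_{j\le N}q_j(x)^2\le CN$ for large $N$, and the claim follows. ■

**Definition 1.** A *signature* is a family of Borel sets $E_{j,y}$ of data, indexed by $j\ge1$ and $y\in\mathcal G_j$, such that $\sum_{j,y}j^{-1}\mathbf 1_{E_{j,y}}$ is bounded by a constant. Given a signature, a profile and $R$, the scale $j$ is *reachable from $x$* if $F+\varphi_{j,y}\in E_{j,y}$ for some $y\in\mathcal G_j\cap B_j(x)$. ◁

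For example, let $X(F)\subset\Omega$ and $\Sigma(F)\ge0$ depend measurably on the data, and let $a,M>0$. Then
$$E_{j,y}=\big\{\emptyset\ne X\subset B(y,3\cdot2^{-j}),\ \ M^{-1}\le2^{ja}\Sigma\le M\big\}\tag{A.4}$$
is a signature. Indeed, $\Sigma$ leaves boundedly many choices of $j$, and $X$ then leaves boundedly many choices of $y$.

**Lemma 3.** *For any signature, a.s., for every profile and every $R$,*
$$\sup_{x\in\Omega}\frac1N\#\{j\le N:j\text{ is reachable from }x\}\to0.$$

**Proof:** There are countably many profiles and radii, so fix one of each, and fix an integer $K$. Let $n_j$ count the $y\in\mathcal G_j$ with $F+\varphi_{j,y}\in E_{j,y}$ and $|\xi_{j,y}|\le K$. By (3) and (A.2),
$$\mathbb E\Big\{\sum_j\frac{n_j}j\Big\}\le Ce^K\sum_{j,y}\frac{\mathbb P\{F\in E_{j,y}\}}j<\infty.$$
Kronecker's lemma gives $\sum_{j\le N}n_j=o(N)$ a.s.

If $j$ is reachable from $x$, then either $n_j\ge1$ or $|\xi_{j,y}|>K$ for some $y\in\mathcal G_j\cap B_j(x)$. By Lemma 2, the upper limit in the statement is at most $C/K^2$. Let $K\to\infty$. ■

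Lemma 3 holds simultaneously for countably many signatures. In each application we may therefore choose $Q$, $R$ and an integer $M$ after seeing the sample. The last lemma uses local nondeterminism (Pitt, 1978).

**Lemma 4.** *Let $\nu_c>1$. There is an $\eta>0$ such that a.s., for all large $N$, all $x\in\Omega$, and all unit vectors $e\in\mathbb R^d$ and $u\in\mathbb R^p$, at least $N/2$ indices $j\le N$ satisfy*
$$|u\cdot h(x+2^{-j}e)|\ge\eta2^{-j\nu_c}.$$

**Proof:** Fix $(x,e,u)$, and put $z_j=x+2^{-j}e$ and $Z_j=u\cdot h(z_j)$. The bump $u\chi(2^{j+3}(\cdot-z_j))$ in the $h$ components has norm at most $C2^{j\nu_c}$ in $\mathcal H$. Every linear functional $Z_j-\sum_{i\ne j}a_iZ_i$ takes the value one on this bump. So the conditional standard deviation of $Z_j$, given the others, is at least $c2^{-j\nu_c}$.

By successive conditioning, for small $\eta$, the probability that $|Z_j|\le2\eta2^{-j\nu_c}$ for more than $N/2$ indices is at most $2^N(C\eta)^{N/2}$. A net of triples $(x,e,u)$ with mesh $2^{-(\nu_c+1)N}$ has at most $2^{CN}$ elements. Choose $\eta$ so that the union bound is summable in $N$. Since $h$ is locally Lipschitz, moving to the nearest net point changes each $Z_j$ by $o(2^{-N\nu_c})$. Borel–Cantelli finishes the proof. ■

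From here on, a tilde marks quantities belonging to the modified data $F+\varphi_{j,y}$, and constants may depend on the sample.

### A.2 Complete proof of Theorem 2

*Step 1: Reduction.* If $\nu_c\ge2$, Lemma 1 shows that the fields (4) have no zeros, and we are done. Assume $1<\nu:=\nu_c<2$.

A local minimizer with face $\Phi$ and nonempty active set $A$ locally minimizes $f$ on $\Phi\cap\{c_A=0\}$. Lemma 1, applied to any $\dim\Phi+1$ constraints, shows that a.s. $|A|\le\dim\Phi$. By (G2), it suffices to treat the following situation: $m=0$, $1\le p\le d$, and $x^\star$ minimizes $f$ on $\mathcal D\cap\{h=0\}$, where $\mathcal D\subset\Omega$ is a rational closed ball with $x^\star$ in its interior.

Suppose $J=Dh(x^\star)$ has rank $k<p$. We use (A.4) with $a=\nu-1$, with $X$ the set of minimizers on $\mathcal D\cap\{h=0\}$, and with $\Sigma=\max_Xs_{k+1}(Dh)$.

Put $q=p-k$ and $W=\ker J$, so that $\dim W\ge q$. Write
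$$\nabla f(x^\star)=J^\top\lambda-be_1,$$
with $\lambda\in\operatorname{range}J$, $b\ge0$, and a unit vector $e_1\in W$. If $\nu_f\ge2$, Lemma 1 applied to $(\nabla f,h_1)$ shows that $(\lambda,b)\ne0$.

Choose orthonormal $e_1,\dots,e_q\in W$ and an orthonormal basis $u_1,\dots,u_q$ of $\ker J^\top$. For $q<i\le p$, choose orthonormal singular vectors with $Je_i=s_{i-q}(J)u_i$.

*Step 2: Choice of scales.* Apply Lemma 4 with $(x^\star,e_1,u_1)$. Apply Lemma 2 to the partial derivatives of $h$, and to those of $f$ if $\nu_f<2$. After possibly reversing $u_1$, we obtain a constant $K$ and a set of $j$ of positive upper density such that, with $z=x^\star+2^{-j}e_1$,
$$u_1\cdot h(z)\ge\eta2^{-j\nu},\qquad\|Dh-J\|\le K2^{-j(\nu-1)}\ \text{ on }B(x^\star,2^{1-j}).$$
If $\nu_f<2$, we also have $|\nabla f-\nabla f(x^\star)|\le K2^{-j(\nu_f-1)}$ on that ball.

Fix an integer $l\ge3$ with $4K2^{-l}<\eta$, and put $r=2^{-j-l}$. Let $y\in\mathcal G_{j+l}$ be nearest to $z$, so that $|y-z|\le r/(100d)$. For large $j$, the ball $B'=B(y,3r)$ lies in $\mathcal D\cap B(z,4r)$. Since $u_1^\top J=0$, on $B'$ we have
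$$u_1\cdot h>0,\qquad e_1\cdot(x-x^\star)\ge r.\tag{A.5}$$
Keeping $l$ fixed, enlarge $K$ to an integer such that, on $B'$,
$$|h(x)-J(x-x^\star)|\le Kr^\nu,\qquad\|Dh(x)-J\|\le Kr^{\nu-1}.$$
We may also assume that the first-order Taylor remainder of $f$ about $x^\star$ is at most $Kr^{\nu_f}$ on $B'$ if $\nu_f<2$. If $\nu_f\ge2$, it is $o(r^\nu)$ by (G1).

*Step 3: The modification.* We create a small regular piece of the feasible set inside $B'$. Let $L=100d(K+1)$. Let $\hat\lambda=\lambda/|\lambda|$, or $\hat\lambda=0$ if $\lambda=0$. Define
$$Q^0(w)=L\Big[(|w|^2-1)u_1+\sum_{i=2}^q(e_i\cdot w)u_i+\hat\lambda\Big].$$
Take $Q_f=-(K+1)$. Take a rational $Q_h$ whose values and Jacobian are within one of those of $Q^0$ on $B(0,3)$. Add the bump $\varphi_{j+l,y}$, and write $x=y+rw$. For $|w|\le2$,
$$\tilde h(x)=J(x-x^\star)+r^\nu\big(Q^0(w)+\mathcal E(w)\big),\qquad|\mathcal E|,\ \|D\mathcal E\|\le\frac L{100d}.\tag{A.6}$$
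For $2\le|w|\le3$, we have $u_1\cdot Q_h>0$. By (A.5), $\tilde h$ has no zero there.

*Step 4: The minimizers move into $B'$.* Consider the box
$$x=z+r\sum_{i=1}^pt_ie_i,\qquad0\le t_1\le\tfrac32,\quad|t_i|\le\tfrac1{4d}\ \ (i\ge2).$$
On it $|w|<2$, so (A.6) gives the following signs.

- The component $u_1\cdot\tilde h$ is negative at $t_1=0$, where $|w|\le0.26$. It is positive at $t_1=\frac32$, where $|w|\ge1.49$.
- For $2\le i\le q$, the ratio $u_i\cdot\tilde h/(Lr^\nu)$ is within $1/(50d)$ of $t_i$.
- For $i>q$, we have $u_i\cdot\tilde h=s_{i-q}(J)\,rt_i+O(r^\nu)$.

For small $r$, Poincaré–Miranda therefore gives a zero $x'$ of $\tilde h$ in the box. Taking the inner product of (A.6) with $\lambda$ gives $\lambda\cdot J(x'-x^\star)\le-|\lambda|r^\nu$. Together with (A.5), this yields
$$\nabla f(x^\star)\cdot(x'-x^\star)\le-|\lambda|r^\nu-br.$$
If $\nu_f\ge2$, this negative term dominates the Taylor remainder. If $\nu_f<2$, the bump $-(K+1)r^{\nu_f}$ does. In both cases $\tilde f(x')<f(x^\star)$. The data are unchanged outside $B'$, so $\emptyset\ne\tilde X\subset B'$.

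*Step 5: The new minimizers reveal the scale.* Let $x\in B'$ be any zero of $\tilde h$. The $u_1$-component of (A.6) gives $\big||w|^2-1\big|\le0.01$. Also $|J(x-x^\star)|=O(r^\nu)$ and $z-x^\star\in W$, so $\operatorname{dist}(w,W)\le0.01+o(1)$. Hence some unit $\tau\in W$ has $w\cdot\tau\ge0.9$. With $\epsilon=r^{\nu-1}$, (A.6) gives
$$D\tilde h(x)=J+\epsilon\Gamma,\qquad\|\Gamma\|\le4L,\qquad u_1^\top\Gamma\tau\ge L.$$
Weyl's inequality gives $s_{k+1}(D\tilde h(x))\le4L\epsilon$.

For a lower bound, compress $D\tilde h(x)$ to a square map from $W^\perp\oplus\mathbb R\tau$ to $\operatorname{range}J\oplus\mathbb Ru_1$. Let $\Delta=\prod_{i\le k}s_i(J)>0$. The last row and column are $O(\epsilon)$, so the determinant has modulus at least $\Delta L\epsilon-O(\epsilon^2)$. That modulus is at most
$$\prod_{i\le k+1}s_i(D\tilde h(x))=(\Delta+O(\epsilon))\,s_{k+1}(D\tilde h(x)).$$
So $s_{k+1}(D\tilde h(x))\ge L\epsilon/2$ for small $r$.

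Thus every large chosen $j$ makes $j+l$ reachable from $x^\star$, with $R=2^l+1$ and $M=4L$. These scales have positive upper density, which contradicts Lemma 3. ■

### A.3 Complete proof of Theorem 1

Since $\nu_c\neq1$, the following three cases are exhaustive.

**Case 1: $\nu_f,\nu_c>1$.** Suppose the ratio in (2) tends to infinity along a sequence $x_n\to x$. Then $V(x)=0$ and $f(x)\le f^\star$, so $x$ is a global solution. By Theorem 2, LICQ holds at $x$. The error bound of Robinson (1976), valid for $C^1$ constraints under the Mangasarian–Fromovitz condition, gives $\operatorname{dist}(x_n,\mathcal X)\le CV(x_n)$ for large $n$. Since $f$ is Lipschitz, $f^\star-f(x_n)\le CV(x_n)$, a contradiction.

**Case 2: $\nu_c<\min\{\nu_f,1\}$.** We prove the statement in Remark 2, of which this case is $\theta=1$. Choose
$$\theta\nu_c<\gamma<\gamma'<a<\min\{\nu_f,1\},\qquad\theta\nu_c/\gamma<b<1.$$
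Let $\mathcal X(t)=\{x\in\mathcal X:f(x)\le f^\star+t\}$ and
$$E_{j,y}=\big\{\mathcal X\ne\emptyset,\ \ \mathcal X(2^{-\gamma j})\subset B(y,3\cdot2^{-j}),\ \ \operatorname{diam}\mathcal X(2^{-\gamma'j})\ge2^{-j}\big\}.$$

These sets form a signature. For each $j$, boundedly many $y$ can occur. If $j$ and $j'\ge j+3$ both occur, then $\operatorname{diam}\mathcal X(2^{-\gamma j'})<\operatorname{diam}\mathcal X(2^{-\gamma'j})$, which forces $j'>(\gamma'/\gamma)j$. So the occurring indices grow geometrically, and their reciprocals have a bounded sum.

Suppose that $f+\rho V^\theta$ is exact for no $\rho$. Then there are points $x$ with $V(x)>0$ arbitrarily small and $f^\star-f(x)\ge V(x)^\theta$. For such a point, define $N$ by
$$2^{-(N+1)\nu_c}<V(x)\le2^{-N\nu_c}.$$
Take $R=8d$ and write $r=2^{-j}$. By Lemma 2, there is an integer $K$, independent of $x$, such that for large $N$ at least $(1-b)N/2$ indices $j\in[bN,N]$ satisfy
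$$|h_i|\le Kr^{\nu_c},\qquad g_i\le Kr^{\nu_c}\qquad\text{on }B_j(x),\text{ for all }i.$$
For each such $j$, choose $y\in\mathcal G_j$ with $B'=B(y,3r)\subset\Omega\cap B_j(x)$. Use the profile
$$Q_f=0,\qquad Q_{g_i}=-K,\qquad Q_h(w)=2dK\,(w_1^2-1,\ w_2,\dots,w_p).$$

In the coordinates $y+rw$, consider the two boxes given by $\pm w_1\in[\frac12,\frac32]$, $|w_i|\le1/d$ for $2\le i\le p$, and $w_i=0$ for $i>p$. On both, $\chi=1$ and $\tilde g\le0$. By Poincaré–Miranda, each contains a zero of $\tilde h$. So $B'$ contains two feasible points at distance at least $r$.

On $B'$ we have $|f-f(x)|\le Cr^a=o(r^{\gamma'})$. Feasible points outside $B'$ have $f\ge f(x)+V(x)^\theta$, and
$$r^\gamma\le2^{-b\gamma N}=o(V(x)^\theta).$$
Hence, for large $N$, we have $\tilde{\mathcal X}(r^\gamma)\subset B'$, and $\tilde{\mathcal X}(r^{\gamma'})$ contains both new points. So at least $(1-b)N/2$ scales up to $N$ are reachable from $x$, for arbitrarily large $N$. This contradicts Lemma 3.

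**Case 3: $\nu_f\le\min\{\nu_c,1\}$.** Suppose $\mathcal X\ne\emptyset$ and $\bar\rho<\rho$ for an integer $\rho$. Let $x^\star$ be a global solution. A.s. no vertex is feasible, so $x^\star$ is relatively interior to a face of positive dimension. Restricting to that face preserves $f^\star$ and the inequality $P(\cdot;\rho)\ge f^\star$. The argument below does not use $p\le d$, so by (G2) we may assume that $x^\star$ is interior to $\Omega$.

We use (A.4) with $a=\nu_f$, $X=\operatorname{argmin}P(\cdot;\rho)$ and $\Sigma=f^\star-\min P(\cdot;\rho)$. For infeasible data, set $\Sigma=0$.

Choose $R$ so that every polynomial $\pi$ of degree at most $\lfloor\nu_c\rfloor$ keeps a weak sign on some ball of radius 4 inside $B(0,R)\setminus\{0\}$. To see that this is possible, let $z$ maximize $|\pi|$ on a fixed ball of radius $R/4$ centered at distance $R/2$ from the origin. Equivalence of norms gives $|\nabla\pi|\le C|\pi(z)|/R$ on $B(0,R)$. So $B(z,4)$ works for large $R$.

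Write $r=2^{-j}$. We claim that there is an integer $K$ such that, for a set of $j$ of positive upper density, the following hold on $B_j(x^\star)$:
$$|h_1-\pi|\le Kr^{\nu_c},\qquad V\le Kr^{\nu_f},\qquad|f-f^\star|\le Kr^{\nu_f}.\tag{A.7}$$
Here $\pi$ is a polynomial of degree at most $\lfloor\nu_c\rfloor$ that depends on $j$.

The first bound is Lemma 2. The second follows from Lemma 2 if $\nu_c=\nu_f<1$, and from (G1) if $\nu_c>\nu_f$. The third follows from Lemma 2 if $\nu_f<1$.

If $\nu_f=1$, Lemma 2 instead places $f-f^\star$ within $Cr$ of an affine function $\ell$, so $|\ell(x^\star)|\le Cr$. Since $f-f^\star\ge-\rho V$, we have $\ell\ge-Cr$ on the ball. Reflection through $x^\star$ gives $\ell\le Cr$ as well. This proves (A.7).

For each large such $j$, the choice of $R$ provides a sign $s$ and a point $y\in\mathcal G_j$ with
$$B'=B(y,3r)\subset B_j(x^\star)\setminus\{x^\star\},\qquad sh_1\ge-Kr^{\nu_c}\ \text{ on }B'.$$
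One sign occurs with positive upper density, and we keep only those scales. Use the profile
$$Q_{h_1}=2sK,\qquad Q_f=-L,\qquad L=2(2K+3\rho K+1),$$
with all other components zero.

A feasible point of the modified problem in $B'$ satisfies $0=s\tilde h_1\ge(2\chi-1)Kr^{\nu_c}$, so $\chi\le\frac12$ there. The data at $x^\star$ are unchanged. Therefore
$$f^\star-(K+L/2)r^{\nu_f}\le\tilde f^\star\le f^\star.$$
Outside $B'$ we have $\tilde P=P\ge f^\star$. At the center, $\tilde V(y)\le3Kr^{\nu_f}$. Hence
$$f^\star-(K+L)r^{\nu_f}\le\min\tilde P\le\tilde P(y;\rho)\le f^\star+(K+3\rho K-L)r^{\nu_f}<f^\star.$$
It follows that $\tilde X\subset B'$ and
$$r^{\nu_f}\le\tilde\Sigma\le(K+L)r^{\nu_f}.$$
So the scales reachable from $x^\star$, with $M=K+L$, have positive upper density. This contradicts Lemma 3. Since there are countably many integers $\rho$, we conclude that $\bar\rho=\infty$ a.s. on $\mathcal X\ne\emptyset$. ■
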